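# PAC Identification Relative to a Reward Quantile in Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An arm within $\epsilon$ of the top $\rho$ fraction of a bandit can be found with a number of pulls proportional to $1/\rho$, however many arms there are. Roy Chaudhuri and Kalyanakrishnan (2017), who introduced this problem, asked when structural assumptions help further. We answer their question for Lipschitz rewards on a finite set of arms, with a known metric and a known reference distribution, counting expected pulls.

In the worst case, $1/\rho$ is replaced by the largest number of well-separated sets of mass above $\rho$. When this number is at least two, our upper and lower bounds agree up to constant factors in the sample size and in the separation.

Our main result concerns instance-specific bounds. The natural gap-dependent complexity $H_C$ counts such sets among the arms of gap at most $r$, at separation $r/C$. We construct a domain on which every PAC algorithm must, on some instance, exceed $H_C$ by a factor $\rho^{-\Omega((\log C)/C)}$. We also give an algorithm that, on every domain, exceeds it by at most $\rho^{-O((\log C)/C)}$. Both statements hold for all $C\ge2$, at fixed confidence, up to factors polylogarithmic in $1/(\rho\epsilon)$. Hence $H_C$ is attainable on all domains, up to such factors, if and only if $C=\Omega(\log(1/\rho))$.

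## 1 Introduction

When a stochastic bandit has too many arms to try them all, an experimenter has two standard remedies. One is to assume that similar arms have similar means, so that a pull is informative about a whole neighbourhood (Kleinberg, Slivkins, and Upfal 2008). The other is to compete with a reward quantile instead of the best arm, so that a random sample of arms suffices (Roy Chaudhuri and Kalyanakrishnan 2017). The latter paper closes by asking in which domains it pays to combine the two. We determine how far its bounds can be improved in this way.

**Background.** Let $P$ be a distribution over a finite set of arms $\mathcal A$. Arm $a$ yields i.i.d. rewards in $[0,1]$ with unknown mean $\mu(a)$. Fix $\rho,\epsilon,\delta\in(0,1)$, and let
$$q=\min\{t: P(\mu>t)\le\rho\}.$$
An arm is $[\epsilon,\rho]$-*optimal* if its mean is at least $q-\epsilon$. The problem Q-P of Roy Chaudhuri and Kalyanakrishnan is to return such an arm with probability at least $1-\delta$. Their problem Q-F, which asks for an arm within $\epsilon$ of the $m$th best of $n$, is the case of uniform $P$ and $\rho=(m-1/2)/n$. They give an upper bound of $O(\rho^{-1}\epsilon^{-2}\log^2(1/\delta))$ pulls, a lower bound of $\Omega(\rho^{-1}\epsilon^{-2}\log(1/\delta))$, and a gap-dependent upper bound for Q-F.

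**Problem statement.** A *domain* is a triple $(\mathcal A,d,P)$, where $d$ is a metric on $\mathcal A$. We allow distinct arms to be at distance zero.

**Definition 1 (Q-M)** *An algorithm is given a domain and $\rho,\epsilon,\delta$, and may pull any arm. It solves* Q-M *if, whenever $\mu$ is 1-Lipschitz, it stops almost surely and returns an $[\epsilon,\rho]$-optimal arm with probability at least $1-\delta$.*

Thus $P$ is known, as it is in Q-F. We count expected pulls and do not restrict computation.

Call $S\subseteq\mathcal A$ *heavy* if $P(S)>\rho$. Write
$$S^r=\{a:d(a,S)\le r\},\qquad X_r=\{a:\mu(a)\ge q-r\}.$$
Every $X_r$ with $r\ge0$ is heavy.

**Definition 2 (Complexity measures)** *The separation number $k(X;r)$ is the largest number of heavy subsets of $X$ whose pairwise distances exceed $r$. For $C\ge2$, let*
$$H_C(\mu)=\sup_{r\ge\epsilon}\frac{k(X_r;\,r/C)}{r^2}.$$

We always have $\epsilon^{-2}\le H_C\le\rho^{-1}\epsilon^{-2}$, and $H_C$ is nondecreasing in $C$. Two special cases are familiar.

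- If all distances equal 1, the Lipschitz assumption is vacuous. For Q-F, $H_C$ is then within a logarithmic factor of $\frac1m\sum_a\max(q-\mu(a),\epsilon)^{-2}$.
- If every single arm is heavy, the quantile is the maximum. Then $k(X_r;r/C)$ is a packing number of near-optimal arms, as in the analysis of zooming algorithms.

In both cases, standard elimination methods attain $H_C$ up to logarithmic factors with a *constant* $C$. One would expect the same in general. We show that this is false.

**Contributions.**

1. In Section 3 we solve Q-M with $O(k(\mathcal A;\epsilon/2)\,\epsilon^{-2}\log(2/\delta))$ expected pulls. On every domain, for $\epsilon\le1/16$ and $\delta<1/4$, we show that $\Omega((k(\mathcal A;2\epsilon)-1)\,\epsilon^{-2}\log\frac1{4\delta})$ are necessary.
2. In Section 4 we give an algorithm whose cost is $\rho^{-O((\log C)/C)}H_C\log(2/\delta)$, up to a factor polylogarithmic in $1/(\rho\epsilon)$. The bound has no further dependence on the dimension or the number of arms.
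3. In Section 5 we show that this loss is necessary, up to the constant in the exponent and polylogarithmic factors. For each $\rho\le1/200$ and a suitable $\epsilon=1/\mathrm{polylog}(1/\rho)$, we construct instances with $H_C\le\rho^{-1+(\ln C)/(16C)}\,\mathrm{polylog}(1/\rho)$ that nevertheless require $\Omega(1/\rho)$ pulls when $\delta\le1/4$.

## 2 Related Work

The bounds for Q-P and Q-F have been refined by Aziz et al. (2018), Ren, Liu, and Shroff (2019), Roy Chaudhuri and Kalyanakrishnan (2019), and Zhao et al. (2023). Gong and Sellke (2023) obtain $O(\rho^{-1}\epsilon^{-2}\log(1/\rho)\log(1/\delta))$ expected pulls, and show that a fixed budget must be superlinear in $\log(1/\delta)$. None of these papers assumes a relationship between arms, so their worst-case bounds all contain the factor $1/\rho$.

Work on Lipschitz bandits usually competes with the best arm. Kleinberg, Slivkins, and Upfal (2008) bound regret through covering numbers of near-optimal sets, and Potfer and Perchet (2026) give finer instance-dependent regret bounds. Closest to our Section 4 are Bachoc, Cesari, and Gerchinovitz (2021) and de Montbrun and Gerchinovitz (2024). They characterise certified maximisation in $\mathbb R^d$ through packing numbers, and the latter also treat noisy rewards.

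For general function classes, Hanneke and Wang (2025) show that sample complexity can range from logarithmic to linear in the inverse of a "maximin volume". Our first algorithm uses their maximin sampling distribution, with the quantile as benchmark. We are not aware of earlier bounds that characterise the combination of a metric and a quantile.

Several of our tools come from geometry. The separation number is essentially the inverse of Gromov's (1999) separation distance. Lemma 4.3 combines region growing in the style of Seymour (1995) with a weighted induction from metric Ramsey theory (Bartal et al. 2005). Lemma 5.3 uses the tensorisation principle of Bobkov (1997). Lemma 5.4 adapts Austin's (2016) junta theorem, itself based on Friedgut's (1998) argument, from independent coordinates to nearly orthogonal directions.

## 3 Worst-Case Bounds on a Given Domain

We begin with two lemmas that both of our algorithms use.

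**Lemma 3.1** *Let $X$ be heavy, and let $D_1,D_2,\ldots\subseteq X$ have pairwise distances exceeding $r$. Then $\sum_i\min(1,P(D_i)/\rho)\le3k(X;r)$.*

**Proof** Let each heavy $D_i$ form its own group. Merge the others greedily into groups of mass in $(\rho,2\rho]$, leaving mass at most $\rho$. There are at most $k(X;r)$ groups, and each contributes at most 2 to the sum. The remainder contributes at most $1\le k(X;r)$. ∎

The second lemma amplifies confidence. Estimating a threshold coarsely and then verifying one candidate is an idea used by Gong and Sellke (2023).

**Lemma 3.2** *Suppose a procedure uses $T$ expected pulls and, with probability at least $3/4$, returns an arm of mean at least $v$, where $v$ is unknown. For $\eta\in(0,1)$, an arm of mean at least $v-\eta$ can be found with probability $1-\delta$ using $O((T+\eta^{-2})\log(2/\delta))$ expected pulls.*

**Proof** In round $t=1,2,\ldots$, set $\delta_t=\delta/(8t^2)$ and run the procedure an odd number $\Theta(\log(1/\delta_t))$ of times. Estimate each returned arm's mean to within $\eta/4$ with probability $0.95$, and let $\hat v$ be the median estimate. Re-estimate the first arm to within $\eta/4$ with probability $1-\delta_t$. Return it if the new estimate is at least $\hat v-\eta/2$.

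Each initial estimate is at least $v-\eta/4$ with probability at least $0.7$. By Hoeffding's inequality, $\hat v\ge v-\eta/4$ with probability $1-\delta_t$. So an arm of mean below $v-\eta$ is returned with probability at most $\sum_t2\delta_t\le\delta$.

By exchangeability, the first arm's initial estimate is at least $\hat v$ with probability at least $1/2$. If both its estimates are also accurate, it is returned. Each round therefore stops with probability at least $1/2-0.05-1/8>0.3$. Round $t$ costs $O((T+\eta^{-2})\log(1/\delta_t))$ in expectation, and summing gives the bound. ∎

Fix $r<\epsilon$, and put $k=k(\mathcal A;r)$ and $\eta=(\epsilon-r)/2$. Algorithm $\mathcal M_1$ takes a distribution $Q$ on $\mathcal A$ that maximises $\min_{S\text{ heavy}}Q(S^r)$, and draws $25k$ arms from it. It applies Median Elimination, which finds an arm within $\eta$ of the best of these with probability $7/8$ in $O(k/\eta^2)$ pulls (Even-Dar, Mannor, and Mansour 2002). This procedure is then amplified by Lemma 3.2.

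**Theorem 3.3** *$\mathcal M_1$ solves* Q-M *with $O(k(\mathcal A;r)(\epsilon-r)^{-2}\log(2/\delta))$ expected pulls.*

**Proof** We claim that $Q(S^r)\ge1/(12k)$ for every heavy $S$. By the minimax theorem, it suffices to show that every distribution on heavy sets has $p:=\max_a\Pr(a\in S^r)\ge1/(12k)$.

Draw $S_1,\ldots,S_{6k}$ independently, and let $D_i=S_i\setminus\bigcup_{j\ne i}S_j^r$. These sets have pairwise distances exceeding $r$, and
$$\mathbb E\min(1,P(D_i)/\rho)\ge\mathbb E[P(D_i)/P(S_i)]\ge1-6kp.$$
Lemma 3.1 gives $6k(1-6kp)\le3k$, which proves the claim.

Since $(X_0)^r\subseteq X_r$, the sample meets $X_r$ with probability at least $1-e^{-25/12}>7/8$. So Lemma 3.2 applies with $v=q-r-\eta$. ∎

For lower bounds we use the usual construction by disjoint bumps.

**Lemma 3.4** *Let $\mu$ take values in $[1/4,1/2]$, and let $h\le3/8$ and $\delta<1/4$. Let $\phi_1,\ldots,\phi_k:\mathcal A\to[0,h]$ have disjoint supports, with each $\mu+\phi_i$ exceeding $\max\mu+\epsilon$ on a heavy set. An algorithm that is correct with probability $1-\delta$ on each Bernoulli instance $\mu+\phi_i$ uses at least $\frac{k-1}{20h^2}\ln\frac1{4\delta}$ expected pulls on the Bernoulli instance $\mu$.*

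**Proof** We may assume that the algorithm stops almost surely on $\mu$. Let $N_a$ be the number of pulls of arm $a$, and let $\mathrm{kl}$ denote binary relative entropy. For any Bernoulli instance $\mu'$ and any event $E$ determined at stopping,
$$\sum_a\mathbb E_\mu[N_a]\,\mathrm{kl}(\mu(a),\mu'(a))\ge\mathrm{kl}(\Pr\nolimits_\mu E,\Pr\nolimits_{\mu'}E)$$
(Kaufmann, Cappé, and Garivier 2016, Lemma 1).

Let $E_i$ be the event that the answer lies outside the support of $\phi_i$. It has probability at most $\delta$ under $\mu'=\mu+\phi_i$. For at least $k-1$ indices $i$ it has probability at least $1/2$ under $\mu$, making the right side at least $\frac12\ln\frac1{4\delta}$. On the left, the divergence vanishes off the support of $\phi_i$. On the support it is at most $h^2/(7/64)\le10h^2$. Summing over these $i$ proves the lemma. ∎

**Theorem 3.5** *Let $\epsilon\le1/16$ and $\delta<1/4$. On every domain, an algorithm that solves* Q-M *uses at least $\frac{k(\mathcal A;2\epsilon)-1}{20\epsilon^2}\ln\frac1{4\delta}$ expected pulls on the Bernoulli instance $\mu\equiv1/2$.*

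**Proof** Take sets $S_i$ attaining $k(\mathcal A;2\epsilon)$. For $h$ slightly above $\epsilon$, the 1-Lipschitz functions $\phi_i=(h-d(\cdot,S_i))_+$ satisfy the conditions of Lemma 3.4. Let $h\downarrow\epsilon$. ∎

These bounds show where combining the two approaches is beneficial.

*Low dimension.* Suppose the metric has doubling dimension $\kappa$. The Voronoi cells $D$ of an $\epsilon/4$-net have diameter at most $\epsilon/2$. They can be coloured with $2^{O(\kappa)}$ colours so that cells of one colour are more than $2\epsilon$ apart. By Lemma 3.1,
$$Z:=\sum_D\min(1,P(D)/\rho)\le3\cdot2^{O(\kappa)}k(\mathcal A;2\epsilon).$$
Sampling cells in proportion to these weights hits $S^{\epsilon/2}$ with probability at least $1/Z$ for every heavy $S$. So in bounded dimension, whenever $k(\mathcal A;2\epsilon)\ge2$, it is optimal up to constants to discretise where $P$ is dense and to sample where it is sparse.

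*High dimension.* Take $\{0,1\}^N$ with uniform $P$ and normalised Hamming distance. By the bounded-differences inequality, sets at distance $t$ satisfy $P(S)P(S')\le e^{-Nt^2}$. For a fixed small $\epsilon$ and $\rho=e^{-N\epsilon^2/8}$, we get $k(\mathcal A;\epsilon/2)=1$. Here the combination gains exponentially, since both $1/\rho$ and the packing number are exponential in $N$.

## 4 Instance-Specific Bounds

### 4.1 A Lower Bound in Terms of $H_C$

The parameter $C$ can be read as a safety margin on the Lipschitz constant. The next result assumes $q=\max\mu$. Replacing $\mu$ by $\min(\mu,q)$ ensures this and leaves $H_C$ unchanged.

**Theorem 4.1** *Let $\epsilon\le1/16$ and $\delta<1/4$. Let $\mu$ be a 1-Lipschitz Bernoulli instance with values in $[1/4,1/2]$ and $q=\max\mu$. An algorithm that is correct with probability $1-\delta$ on all $(6C+1)$-Lipschitz instances uses at least $\frac1{180}(H_C(\mu)-\epsilon^{-2})\ln\frac1{4\delta}$ expected pulls on $\mu$.*

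**Proof** Fix $r\ge\epsilon$ and sets $S_i$ attaining $k(X_r;r/C)$. Put $h=\min(3r,3/8)$, which exceeds $\min(r,1/4)+\epsilon$. The functions $\phi_i=h\,(1-2C\,d(\cdot,S_i)/r)_+$ are $6C$-Lipschitz and satisfy the conditions of Lemma 3.4. This gives the bound $\frac{k(X_r;r/C)-1}{180r^2}\ln\frac1{4\delta}$. Take the supremum over $r$. ∎

### 4.2 Algorithm $\mathcal M_2$

**Theorem 4.2** *For every domain and every $C\ge2$, there is an algorithm $\mathcal M_2$ that solves* Q-M *and, on every 1-Lipschitz instance $\mu$, has expected sample complexity*
$$O\!\left(\rho^{-512(\ln C)/C}\;H_C(\mu)\,\log^6\frac2{\rho\epsilon}\,\log\frac2\delta\right).$$

Zooming relies on cells of small diameter, and in high dimension there are too many of those. We use a weaker property. Given a measure $\omega$ and parameters $r,\beta,K$, call a set $D$ *cohesive* if
$$B\subseteq D,\quad \omega(B)\ge\beta\,\omega(D)\qquad\Longrightarrow\qquad\omega(B^r\cap D)\ge\omega(D)/K.$$

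**Lemma 4.3** *Let $s\ge3$ be an integer, $\gamma=(\ln s)/s$, $\beta\le1/e$, $K=\beta^{-\gamma}$ and $r>0$. If $\omega(\mathcal A)\le1/\beta$, then $\mathcal A$ can be partitioned into clusters, each cohesive or of $\omega$-mass at most 1. The clusters fall into at most $4K^2\ln(1/\beta)$ layers, and clusters in the same layer are more than $r/s$ apart.*

**Proof** Let $f(x)=\min(x,\beta^\gamma x^{1-\gamma})$, and note that $f(x)/x$ is nonincreasing. We show by induction on $|Y|$ that every $Y\subseteq\mathcal A$ contains a single layer of total mass at least $f(\omega(Y))$.

If $Y$ is cohesive or $\omega(Y)\le1$, take $Y$ itself. Otherwise, let $B\subseteq Y$ violate cohesion, and put
$$Y_i=B^{ir/s}\cap Y,\qquad u_i=\ln\frac{\omega(Y)}{\omega(Y_i)}\qquad(0\le i\le s).$$
Then $u_0\le\ln(1/\beta)$ and $u_s>\gamma\ln(1/\beta)\ge u_0/s$. So some $i<s$ has $u_{i+1}\ge s^{-1/s}u_i\ge(1-\gamma)u_i$, which means that
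$$\omega(Y_{i+1})\le\omega(Y)^\gamma\,\omega(Y_i)^{1-\gamma}.$$
The sets $Y_i$ and $Y\setminus Y_{i+1}$ are proper subsets of $Y$ and are more than $r/s$ apart. Apply the induction hypothesis to both, and unite the two layers. Since $\omega(Y_i)\ge\beta$, the mass obtained is at least
$$\beta^\gamma\omega(Y_i)^{1-\gamma}+\Big(\frac\beta{\omega(Y)}\Big)^{\gamma}\omega(Y\setminus Y_{i+1})\ \ge\ \Big(\frac\beta{\omega(Y)}\Big)^{\gamma}\omega(Y)=f(\omega(Y)).$$
This completes the induction.

As $\omega(Y)\le1/\beta$, a layer captures at least a $K^{-2}$ fraction of the mass of $Y$. Remove $\lceil2K^2\ln(1/\beta)\rceil$ layers in succession. What remains has mass at most $\beta$ and forms one last cluster. ∎

If $512(\ln C)/C\ge1$, Theorem 4.2 follows from Theorem 3.3, because $k\le1/\rho$ and $H_C\ge\epsilon^{-2}$. Otherwise, put $s=\lfloor C/16\rfloor$. Then $s\ge3$ and $16\gamma\le512(\ln C)/C<1$. Let $r_j=2^{-j}$, choose $J$ with $\epsilon/16<r_J\le\epsilon/8$, and set
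$$\beta=\Big(\frac{\rho}{16(J+1)}\Big)^4,\qquad\lambda=\ln(1/\beta),\qquad K=\beta^{-\gamma}.$$

Algorithm $\mathcal M_2$ is the following procedure, amplified by Lemma 3.2 with $\eta=\epsilon/2$. The procedure first thins a random sample from fine scales to coarse ones, without pulling. It then pulls arms from coarse scales to fine ones.

> **Procedure underlying $\mathcal M_2$**
>
> 1. Set $\omega_{J+1}=P/\rho$. Let the multiset $\Pi_{J+1}$ contain an independent $\mathrm{Poisson}(\lambda\omega_{J+1}(a))$ number of copies of each arm $a$.
> 2. For $j=J,\ldots,0$:
>    - Let $\mathcal D_j$ be the partition of Lemma 4.3 for $\omega_{j+1}$ and $r_j$.
>    - On each $D\in\mathcal D_j$, set $t_D=\min(1,K/\omega_{j+1}(D))$ and $\omega_j=t_D\,\omega_{j+1}$.
>    - Form $\Pi_j$ by keeping each point of $\Pi_{j+1}\cap D$ independently with probability $t_D$.
> 3. Set $A_0=\Pi_0$. If it is empty, return any arm. Otherwise, for $j=0,\ldots,J$:
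>    - Estimate each point of $A_j$ from $n_j=\lceil\lambda/r_j^2\rceil$ fresh pulls.
>    - A point *survives* if its estimate is within $4r_j$ of the largest.
>    - Let $A_{j+1}$ consist of the points of $\Pi_{j+1}$ whose cluster in $\mathcal D_j$ contains a survivor.
> 4. Return the point of $A_J$ with the largest estimate.

**Proof of Theorem 4.2** Each $\Pi_j$ is a Poisson process with intensity $\lambda\omega_j$. Put $G_j=X_{2r_j}$, so that $G_{j+1}\subseteq(G_{j+1})^{r_j}\subseteq G_j$.

*A good event.* Let $E$ be the event that all of the following hold.

- (a) $\Pi_{J+1}$ meets $G_{J+1}$.
- (b) For each $j\le J$, every cluster of $\mathcal D_j$ that meets $\Pi_{j+1}\cap G_{j+1}$ also meets $\Pi_j\cap G_j$.
- (c) Every estimate at stage $j$ is accurate to within $r_j$.

Since $G_{J+1}$ is heavy, (a) fails with probability at most $e^{-\lambda}=\beta$.

For a given $j$, (b) can fail only in a cluster with $t_D<1$. There are at most $1/\rho$ such clusters, and all are cohesive. Consider first those with $\omega_{j+1}(G_{j+1}\cap D)<\beta\omega_{j+1}(D)$. The probability that any of them meets $\Pi_{j+1}\cap G_{j+1}$ is at most $\lambda\beta/\rho$. In each of the others, cohesion gives $\omega_j(G_j\cap D)\ge t_D\,\omega_{j+1}(D)/K=1$. Such a cluster misses $\Pi_j\cap G_j$ with probability at most $\beta$.

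Each estimate violates (c) with probability at most $2\beta^2$, and the expected number of estimates is at most $(J+1)\lambda/\rho$. Altogether,
$$\Pr(E^c)\le4(J+1)\lambda\beta/\rho\le\rho^2/256.$$

*Correctness.* Assume $E$. By (a) and (b), there are points $y_j\in\Pi_j\cap G_j$ such that $y_j$ and $y_{j+1}$ share a cluster of $\mathcal D_j$. Let $m_j$ be the largest mean in $A_j$. We claim that for each $j$, either $m_j\ge q$ or $y_j\in A_j$.

This holds for $j=0$. The best point of $A_j$ survives and belongs to $\Pi_{j+1}$, so $m_{j+1}\ge m_j$. If $m_j<q$ and $y_j\in A_j$, then the estimate of $y_j$ is at least $q-3r_j$, while every estimate is at most $q+r_j$. So $y_j$ survives and $y_{j+1}\in A_{j+1}$. This proves the claim.

It follows that $m_j\ge q-2r_j$. Hence all survivors at stage $j$ lie in $X_{8r_j}$, and the returned arm has mean at least $q-4r_J\ge q-\epsilon/2$.

*Sample complexity.* For every cluster $D\in\mathcal D_j$ and every set $X$, we have $\omega_j(D\cap X)\le\min(K,P(D\cap X)/\rho)$. Apply Lemma 3.1 to each layer, and use $r_j/s\ge16r_j/C$ and $16r_j\ge\epsilon$. This gives
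$$\omega_j(X_{16r_j})\le12K^3\lambda\;k(X_{16r_j};r_j/s)=O(K^3\lambda\,r_j^2H_C).\tag{1}$$

Fix $j<J$ and let $X=X_{8r_j}=X_{16r_{j+1}}$. On $E$,
$$|A_{j+1}|\le\sum_{D\in\mathcal D_j}|\Pi_j\cap D\cap X|\cdot|\Pi_{j+1}\cap D|.$$
By Poisson thinning, the right side has expectation
$$\sum_D\lambda\omega_j(D\cap X)\big(1+\lambda\omega_{j+1}(D)\big)\le2\lambda^2K\,\omega_{j+1}(X),$$
where we used $t_D\,\omega_{j+1}(D)\le K$. Also $\mathbb E|A_0|=\lambda\omega_0(X_{16})$. By (1), the event $E$ therefore contributes $O((J+1)\lambda^4K^4H_C)$ to the expected number of pulls.

In all cases the procedure makes $O(\lambda\epsilon^{-2}|\Pi_{J+1}|)$ pulls, and $\mathbb E|\Pi_{J+1}|^2\le2\lambda^2/\rho^2$. By the Cauchy–Schwarz inequality, $E^c$ contributes $O(\lambda^2\epsilon^{-2})=O(\lambda^2H_C)$.

Finally, $K^4\le16(J+1)\rho^{-16\gamma}$, and both $\lambda$ and $J+1$ are $O(\log\frac2{\rho\epsilon})$. Lemma 3.2 completes the proof. ∎

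## 5 A Domain on Which Zooming Fails

We now show that the power of $\rho$ in Theorem 4.2 is necessary.

**Theorem 5.1** *For every $\rho\le1/200$ there are a domain, a tolerance $\epsilon$ with $1/\epsilon=\Theta(\ln\frac1\rho\,\ln\ln\frac1\rho)$, and 1-Lipschitz Bernoulli instances $\mu_1,\ldots,\mu_M$ with values in $[1/4,1/2]$ and $q=1/2$, such that the following hold.*

1. *An algorithm that returns an $[\epsilon,\rho]$-optimal arm with probability at least $3/4$ on every $\mu_i$ uses at least $1/(1600\rho)$ expected pulls on one of them.*
2. *For every $i$ and every $C\ge2$, $\;H_C(\mu_i)\le180\,\epsilon^{-2}\rho^{-1+(\ln C)/(16C)}$.*

**Corollary 5.2** *Let $C=C(\rho)\ge2$.* Q-M *can be solved on all domains with $H_C(\mu)\,\mathrm{polylog}\frac2{\rho\epsilon}\,\log\frac2\delta$ expected pulls if and only if $C=\Omega(\log(1/\rho))$ as $\rho\to0$.*

**Proof** By Theorems 4.2 and 5.1, such a bound holds exactly when $\ln(1/\rho)\,(\ln C)/C=O(\ln\ln(1/\rho))$. This is equivalent to $C=\Omega(\ln(1/\rho))$. ∎

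In the construction, arms are points of a high-dimensional Gaussian space. Each instance depends on one direction, through a scrambled function of one variable. The scrambling prevents an algorithm from improving a moderately good arm. Yet the directions are nearly orthogonal, and this forces every heavy set to have large neighbourhoods, which keeps the separation numbers small.

### 5.1 Construction

The following parameters depend only on $\rho$:
$$L=\ln\frac1{2\rho},\quad\alpha=4\ln(1+L),\quad\epsilon=\frac1{\alpha(1+L)},$$
$$T=\Big\lfloor\frac1{200\rho}\Big\rfloor,\quad B=\Big\lceil\frac1\rho\Big\rceil,\quad\theta=2^{-T-9}.$$

**The reward profile.** Define the Lipschitz function $\psi:[0,1]\to[1/4,1/2]$ by
$$\psi(u)=\tfrac14+\tfrac1\alpha\ln\big(1+\min(\ln(1/u),L)\big).$$
It equals $1/2$ for $u\le2\rho$. Moreover,
$$\psi(u)\ge\tfrac12-r\quad\Longrightarrow\quad u\le\exp\big(1-(1+L)e^{-\alpha r}\big).\tag{2}$$
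In particular, $\psi(u)\ge1/2-\epsilon$ implies $u\le2e\rho<6\rho$.

**Scrambling maps.** For $b\in[B]$, let $F_b$ be the distribution function of
$$(1-\theta)\,\mathrm{Unif}\big[\tfrac{b-1}B,\tfrac bB\big]+\theta\,\mathrm{Unif}[0,1].$$
A permutation $\pi$ of $[B]$ and a shift $z\in[0,1)$ define a map $\sigma:[0,1]\to[0,1]$ as follows. Write $(u+z)\bmod1=(c-1+v)/B$, with *cell* $c\in[B]$ and $v\in[0,1)$, and put
$$\sigma(u)=F_{\pi(c)}^{-1}\big(2\min(v,1-v)\big).$$
The map $\sigma$ vanishes at cell boundaries and is $(2B/\theta)$-Lipschitz. It preserves the uniform distribution, because the $B$ mixtures above average to it.

Call $u$ *regular* if $2\min(v,1-v)\in[\theta,1-\theta]$. A regular point has $\sigma(u)\ge(\pi(c)-1)/B$. Regularity does not depend on $\pi$, and for uniform $z$ a fixed $u$ is irregular with probability $2\theta$.

**The domain.** Let $N$ be large and $M=N^2$. Below, $o(1)$ refers to $N\to\infty$ with $\rho$ fixed. Choose unit vectors $w_1,\ldots,w_M\in\mathbb R^N$ with $|\langle w_i,w_j\rangle|\le N^{-1/4}$ for $i\ne j$. Normalised random sign vectors have this property with probability $1-o(1)$.

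Let $\sigma_1,\ldots,\sigma_M$ be scrambling maps, to be chosen in Section 5.2. With $\Phi$ the standard normal distribution function, define on $\mathbb R^N$
$$u_i(x)=\sigma_i(\Phi(\langle w_i,x\rangle)),\qquad\mu_i(x)=\psi(u_i(x)).$$
The Euclidean Lipschitz constants of these functions are bounded in terms of $\rho$ alone.

Let $\mathcal A=N^{-1}\mathbb Z^N\cap[-N,N]^N$. Let $\xi$ be a standard Gaussian vector, $[\xi]$ its nearest point in $\mathcal A$, and $P$ the law of $[\xi]$. Set
$$d(a,a')=\max_i|\mu_i(a)-\mu_i(a')|,$$
so that every $\mu_i$ is 1-Lipschitz.

Each $u_i(\xi)$ is uniform on $[0,1]$, and $|\xi-[\xi]|\le N^{-1/2}$ with probability $1-o(1)$. So $P(\mu_i=1/2)\ge2\rho-o(1)$, and $q=1/2$ for large $N$. Likewise, (2) gives, for each instance and all $r\ge0$,
$$P(X_r)\le e\,(2\rho)^{\exp(-\alpha r)}+o(1)\le6\,\rho^{\exp(-\alpha r)}.\tag{3}$$
These estimates are uniform over the choice of scrambling maps.

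### 5.2 Every Algorithm Needs $\Omega(1/\rho)$ Pulls

A deterministic algorithm that makes $T$ pulls of Bernoulli arms is a complete binary tree with fewer than $2^{T+1}$ nodes. Each node is labelled by an arm, which is pulled at an internal node and returned at a leaf. Let $p_i$ be the probability that a given tree, run on $\mu_i$, returns an arm of mean at least $1/2-\epsilon$.

Choose all the permutations $\pi_i$ and shifts $z_i$ independently and uniformly. Fix a tree and an index $i$. The probability that $\Phi(\langle w_i,a\rangle)$ is irregular for some label $a$ is at most $2^{T+2}\theta<0.01$.

Condition on a shift for which all labels are regular. The cell $c$ of each label is now fixed, and its mean depends only on $\pi_i(c)$. Reveal $\pi_i(c)$ when the run first visits cell $c$, counting the answer as a visit. There are at most $T+1$ revelations, each uniform over at least $B-T\ge B/2$ values. Success requires one of the revealed values to be at most $6\rho B+1\le7\rho B$. Therefore
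$$\mathbb E\,p_i\le0.01+14\rho(T+1)\le0.15.$$

The $p_i$ are independent, so their average exceeds $1/4$ with probability at most $e^{-M/50}=e^{-N^2/50}$. The set $\mathcal A$ does not depend on the scrambling maps, and the number of trees is at most $|\mathcal A|^{2^{T+1}}=e^{o(N^2)}$. For large $N$ we can therefore fix the maps so that *every* tree has average success probability at most $1/4$. By averaging, the same holds for randomised algorithms with at most $T$ pulls, even if they know the domain and the list of instances.

Suppose an algorithm succeeded with probability $3/4$ on every $\mu_i$, using at most $T/4$ expected pulls. Stopped after $T$ pulls, it would still succeed with probability at least $1/2$, which is a contradiction. Since $T/4\ge1/(1600\rho)$, part 1 of Theorem 5.1 follows.

### 5.3 Heavy Sets Have Large Neighbourhoods

We first treat independent coordinates. Let $\nu$ be the law on $[0,\infty)$ of $Y=\ln(1+\ln(1/U))$, where $U$ is uniform. Then $e^Y-1$ is a standard exponential variable, and $\psi(U)$ is a $(1/\alpha)$-Lipschitz function of $Y$. For $A\subseteq[0,\infty)^n$, let $A_{+h}$ be its open $h$-neighbourhood in $[0,\infty)^n$ under the $\ell_\infty$ norm.

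**Lemma 5.3** *For every $n$, every open $A\subseteq[0,\infty)^n$ and every $h>0$, we have $\nu^n(A_{+h})\ge\nu^n(A)^{\exp(-h)}$.*

**Proof** Put $\tau=e^{-h}$. First let $n=1$ and let $A$ be an interval. In the coordinate $x=e^y-1$, let its endpoints be $x_1\le x_2$. Its mass is $e^{-x_1}p$, where $p=1-e^{-(x_2-x_1)}$. The enlarged interval has left endpoint at most $\tau x_1$ and length at least $x_2-x_1+1/\tau-1$. Its mass is therefore at least
$$e^{-\tau x_1}\big(1-(1-p)e^{1-1/\tau}\big)\ge e^{-\tau x_1}\big(1-\tau(1-p)\big)\ge(e^{-x_1}p)^\tau.$$
For any Borel set $A\subseteq[0,\infty)$, apply this to the convex hull of the part of $A$ in each component of $A_{+h}$. Summing, and using the subadditivity of $x\mapsto x^\tau$, gives $\nu(A_{+h})\ge\nu(A)^\tau$.

Now proceed by induction on $n$. Let $m(y)$ be the $\nu^{n-1}$-mass of the slice of $A$ with last coordinate $y$, and let $G(t)=\nu(m>t)$. By the induction hypothesis, the slice of $A_{+h}$ at any point of $\{m>t\}_{+h}$ has mass greater than $t^\tau$. The one-dimensional case then gives
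$$\nu^n(A_{+h})\ge\int_0^1G(t)^\tau\,\tau t^{\tau-1}\,dt.$$
Let $R(t)=\int_0^tG$. Since $G$ is nonincreasing, $R(t)\ge tG(t)$, and so $(R^\tau)'\le\tau t^{\tau-1}G^\tau$ almost everywhere. The integral is thus at least $R(1)^\tau=\nu^n(A)^\tau$. ∎

Our $N^2$ coordinates are far from jointly independent. However, a single Lipschitz function essentially depends on only boundedly many of them, and those few are nearly independent.

**Lemma 5.4** *For all $\Lambda,\eta>0$ there is $\kappa>0$ such that the following holds for all $N$ and $M$. Let $w_1,\ldots,w_M\in\mathbb R^N$ be unit vectors with $|\langle w_i,w_j\rangle|\le\kappa$ for $i\ne j$. Let $g_i:\mathbb R\to\mathbb R$ be $\Lambda$-Lipschitz, let $\phi:\mathbb R^M\to\mathbb R$ be 1-Lipschitz in $\ell_\infty$, and put $F(x)=\phi\big((g_i(\langle w_i,x\rangle))_{i\le M}\big)$. Then there are a set $I\subseteq[M]$, a function $\bar\phi:\mathbb R^I\to\mathbb R$ that is 1-Lipschitz in $\ell_\infty$, and independent standard normal variables $(Z_i)_{i\in I}$, each a function of $\xi$, such that*
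$$\mathbb E\big|F(\xi)-\bar\phi\big((g_i(Z_i))_{i\in I}\big)\big|\le4\eta.$$

**Proof** Norms are taken in Gaussian space, and $O_t$ is the Ornstein–Uhlenbeck semigroup. We use four standard facts (Bakry, Gentil, and Ledoux 2014):

- the commutation rule $\nabla O_tf=e^{-t}O_t\nabla f$;
- the estimate $\|f-O_tf\|_2^2\le t\,\mathbb E|\nabla f|^2$;
- the Poincaré inequality $\mathrm{Var}f\le\mathbb E|\nabla f|^2$;
- hypercontractivity, $\|O_tf\|_2\le\|f\|_p$ for $p=1+e^{-2t}$.

As a function of $(\langle w_i,x\rangle)_i$, $F$ is $\Lambda$-Lipschitz in $\ell_\infty$. Mollifying in $\mathbb R^M$ gives a smooth $f$ with $|f-F|\le\eta$ and
$$\nabla f=\Lambda\sum_ia_iw_i,\qquad\sum_i|a_i(x)|\le1\ \text{ for all }x.$$
Take $t=(\eta/\Lambda)^2$, so that $\|f-O_tf\|_2\le\eta$.

For a number $s$ to be chosen, let $I=\{i:\|a_i\|_1\ge1/s\}$. Then $|I|\le s$, and
$$\sum_{i\notin I}\|O_ta_i\|_2^2\le\sum_{i\notin I}\|a_i\|_p^2\le\sum_{i\notin I}\|a_i\|_1^{2/p}\le s^{1-2/p}.$$
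Let $V=\mathrm{span}\{w_i:i\in I\}$, and let $\xi_V$ be the projection of $\xi$ onto $V$. Since $\sum_i|O_ta_i|\le1$, the component of $\nabla O_tf$ orthogonal to $V$ has squared length at most
$$\Lambda^2\Big|\sum_{i\notin I}(O_ta_i)w_i\Big|^2\le\Lambda^2\Big(\sum_{i\notin I}(O_ta_i)^2+\kappa\Big).$$
By the Poincaré inequality on $V^\perp$, $O_tf$ is within $\Lambda(s^{1-2/p}+\kappa)^{1/2}$ in $L^2$ of a function of $\xi_V$. As $p<2$, this is at most $\eta$ for some $s=s(\Lambda,\eta)$ and all sufficiently small $\kappa$. Consequently,
$$\|F-\mathbb E[F\mid\xi_V]\|_2\le3\eta.$$

The vector $\zeta=(\langle w_i,\xi\rangle)_{i\in I}$ has covariance $\Gamma$ with $\|\Gamma-\mathrm{Id}\|\le s\kappa$, which we may assume is at most $1/2$. Then $Z=\Gamma^{-1/2}\zeta$ is standard Gaussian, and $\mathbb E|\zeta-Z|\le s^{3/2}\kappa$. Also $\xi_V=\sum_{i\in I}(\Gamma^{-1}\zeta)_iw_i$, so
$$\mathbb E\max_{j\notin I}|\langle w_j,\xi_V\rangle|\le\kappa\,\mathbb E\sum_{i\in I}|(\Gamma^{-1}\zeta)_i|\le2s\kappa.$$
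Define
$$\bar\phi(y)=\mathbb E\,\phi\big(y,\ (g_j(\langle w_j,\xi-\xi_V\rangle))_{j\notin I}\big),$$
which is 1-Lipschitz in $\ell_\infty$. Since $\xi-\xi_V$ is independent of $\xi_V$,
$$\mathbb E\big|\mathbb E[F\mid\xi_V]-\bar\phi((g_i(Z_i))_{i\in I})\big|\le\Lambda(s^{3/2}+2s)\kappa.$$
This is at most $\eta$ for sufficiently small $\kappa$. ∎

### 5.4 Bounding $H_C$

We claim that for large $N$, every heavy set $S$ and every $r\ge0$ satisfy
$$P(S^r)\ge\tfrac1{30}\,\rho^{\exp(-\alpha r)}.\tag{4}$$

Apply Lemma 5.4 with
$$g_i=\psi\circ\sigma_i\circ\Phi,\qquad\phi(y)=\min_{a\in S}\max_i|y_i-\mu_i(a)|,\qquad\eta=\epsilon\rho/128.$$
The resulting $\kappa$ depends only on $\rho$, so one large $N$ serves for all $S$. We have $F([\xi])=d([\xi],S)$, and rounding changes $F$ by $o(1)$ with probability $1-o(1)$. By Markov's inequality, outside an event of probability at most $\rho/4$,
$$\big|d([\xi],S)-W\big|<\epsilon/2,\qquad\text{where }W=\bar\phi\big((g_i(Z_i))_{i\in I}\big).$$
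In particular, $\Pr(W<\epsilon/2)\ge\rho/2$.

The variables $\sigma_i(\Phi(Z_i))$ are independent and uniform. Hence $W$ is a $(1/\alpha)$-Lipschitz function, in $\ell_\infty$, of independent variables with law $\nu$. Lemma 5.3 gives $\Pr(W<\epsilon/2+r)\ge(\rho/2)^{\exp(-\alpha r)}$, and therefore
$$P(S^{r+\epsilon})\ge(\rho/2)^{\exp(-\alpha r)}-\rho/4\ge\tfrac14\,\rho^{\exp(-\alpha r)}.$$
Since $\alpha\epsilon\ln(1/\rho)\le1$, changing $r$ by at most $\epsilon$ changes $\rho^{\exp(-\alpha r)}$ by a factor of at most $e$. This proves (4) for $r\ge\epsilon$. For $r<\epsilon$, (4) follows in the same way from $P(S)>\rho$.

Now consider heavy subsets of $X_r$ whose pairwise distances exceed $r/C$. Their $r/(2C)$-neighbourhoods are disjoint and lie in $X_{2r}$. With $h=\alpha r$, inequalities (3) and (4) give
$$k(X_r;r/C)\le180\,(1/\rho)^{\,\exp(-h/(2C))-\exp(-2h)}.$$
If $h\le\frac14\ln C$, the exponent is at most $1-C^{-1/2}\le1-(\ln C)/C$. Otherwise it is at most $e^{-(\ln C)/(8C)}\le1-(\ln C)/(16C)$. Dividing by $r^2\ge\epsilon^2$ proves part 2, and completes the proof of Theorem 5.1. ∎

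## 6 Conclusion

On a known finite domain, a Lipschitz assumption replaces the factor $1/\rho$ in the worst-case cost of quantile identification by a separation number, up to a constant rescaling of the tolerance. Instance-specific bounds combine less well. The natural common generalisation $H_C$ of the two gap-dependent bounds can be guaranteed only after paying a factor $\rho^{-\Theta((\log C)/C)}$, up to polylogarithmic terms.

Three questions remain. Our algorithms optimise over all subsets of arms, and we do not know whether efficient versions exist. They also use knowledge of $P$, whereas Q-P allows only draws from it. Finally, the domain of Section 5 is obtained probabilistically and is extremely large, so it would be useful to know how few arms suffice for the same obstruction.
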